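\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{\bfseries Correlated Wigner Semicircles for Diffuse\\
Fuzzy Sphere Ensembles: A Proof without Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the ordered moments of a Gaussian field on the fuzzy
two-sphere and its Laplacian tend to those of the correlated Wigner distribution
of Nair, Polychronakos and Tekel. We assume that the correlation coefficient
converges and that the variance of each matrix is spread over sufficiently many
modes. This covers every $N$-independent propagator $G(l)\sim c\,l^\alpha$ with
$\alpha>-2$. The proof consists of one commutator estimate and the Chebyshev
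recursion, and makes no use of planarity. The original result, which presupposes
planarity, is a corollary. For $\alpha\le-2$ we show that the conclusion is false,
so the range of exponents cannot be enlarged.
\end{abstract}

\section{Introduction}

Wigner's semicircle law \cite{wigner} is the oldest large-$N$ result on random
matrices, and it is usually explained by the dominance of planar Wick
contractions. A free scalar field on the fuzzy sphere \cite{madore} is a Gaussian
matrix $M$ of a less symmetric kind. The kinetic term reduces the unitary symmetry
to rotations, so that the variance $G(l)$ of a mode depends on its angular momentum
$l$. It also supplies a second natural matrix, the Laplacian $B$ of $M$.

Steinacker \cite{stein} found the semicircle law for such fields by estimating
nonplanar integrals in momentum space. Nair, Polychronakos and Tekel \cite{npt}
then found that the normalized expectation values of $\Tr(M^mB^b)$ become the
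moments of
\begin{equation}
\rho_\gamma(x,y)=
\frac{(1-\gamma^2)\,\rho(x)\,\rho(y)}
{(1-\gamma^2)^2-4\gamma(1+\gamma^2)xy+4\gamma^2(x^2+y^2)}\,,
\qquad \rho(x)=\frac2\pi\sqrt{1-x^2},
\label{law}
\end{equation}
on $[-1,1]^2$, where $\gamma$ is the limiting correlation coefficient. They take
planarity as given, derive two quadratic recursions and solve them for a generating
function, which is then expanded in $\gamma$, inverted term by term and resummed.
Tekel \cite{tekel} gave a general formula for the inversion, again relying on
planarity.

A complete proof can be assembled from the literature on free probability. One first
compares the matrices with semicircular operators, either by bounding the crossing
diagrams or by the interpolation method of Bandeira, Boedihardjo and van Handel
\cite{bbvh}. One then computes in Voiculescu's free Fock space \cite{vdn}, where the
Wick powers are Chebyshev polynomials and (\ref{law}) is their Mehler kernel; see
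Bo\.zejko, K\"ummerer and Speicher \cite[Theorem 1.10 and Proposition 2.9]{bks}.
Most of the work on this route is in the comparison.

Our observation is that the comparison can be omitted. The Chebyshev recursion can
be run on the random matrices themselves, and its error obeys a one-line induction.
No Wick expansion, interpolation, limiting operator model or inversion of a
generating function is needed.

The closest work in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti
and Wang \cite{fock}, who split a Gaussian matrix into creation and annihilation
parts in order to bound its norm. We use the same splitting, and the two bounds in
our estimate (\ref{key}) are two-matrix versions of their Proposition 1.3. We prove
them in full. The idea that matrix oscillators obey free commutation relations at
large $N$ is much older; see \cite{hs} and its references. The last step, the
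summation of the kernel, is classical \cite{bks}.

The proof occupies subsections 2.2 and 2.3. It establishes (\ref{law}) whenever the
correlation converges and a Lindeberg-type condition, which we call diffuseness,
holds. In subsection 2.4 we verify these hypotheses for $G(l)\sim c\,l^\alpha$,
$\alpha>-2$, and deduce (\ref{law}) for every ensemble with convergent correlation
that has the planarity assumed in \cite{npt}. That paper also asserts the result for
$\alpha\le-2$. Section 3 shows that it fails there.

\section{Ensembles and their limiting distribution}

\subsection{The ensembles}

Rotations act on hermitian $N\times N$ matrices by conjugation in the irreducible
$N$-dimensional representation of $SU(2)$, and split them into multiplets of spin
$l=0,\dots,N-1$. Choose a hermitian basis $T_1,\dots,T_{N^2}$ with
$\Tr(T_iT_j)=\delta_{ij}$, where $T_i$ has spin $l_i$. Then
\begin{equation}
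\sum_{i:\;l_i=l}T_i^2=\frac{2l+1}{N}\,\one,\qquad\qquad
\sum_i T_i\,Z\,T_i=(\Tr Z)\,\one
\label{basis}
\end{equation}
for every matrix $Z$. The first sum is rotationally invariant, so it is fixed by
Schur's lemma and its trace. The second identity is the completeness relation
$\sum_i(T_i)_{pq}(T_i)_{rs}=\delta_{ps}\delta_{qr}$.

With independent standard Gaussian variables $\xi_i$, the two matrices are
\[
M=\sum_i\sqrt{G(l_i)}\;\xi_iT_i,\qquad
B=\sum_i k(l_i)\sqrt{G(l_i)}\;\xi_iT_i .
\]
The Laplacian corresponds to $k(l)=l(l+1)$, but we allow any real $k$ and any
$G\ge0$, both possibly depending on $N$. As in \cite{npt}, put
\[
f=\frac1N\sum_iG(l_i),\qquad h=\frac1N\sum_ik(l_i)G(l_i),\qquad
g=\frac1N\sum_ik(l_i)^2G(l_i),\qquad \gamma_N=\frac{h}{\sqrt{fg}},
\]
where $f,g>0$ is assumed. The correlators to be computed are
\[
W_{m,b}=\frac1N\big\la\Tr(X^mY^b)\big\ra,\qquad
X=\frac{M}{2\sqrt f}=\frac12\sum_iu_i\xi_iT_i,\qquad
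Y=\frac{B}{2\sqrt g}=\frac12\sum_iv_i\xi_iT_i .
\]
The coefficients $u_i$ and $v_i$ are real and constant on each multiplet. We call
any such sequence a \emph{weight}, and write
\[
u\cdot v=\frac1N\sum_iu_iv_i,\qquad |u|=\sqrt{u\cdot u},\qquad
|u|_\infty=\max_i|u_i| .
\]
By (\ref{basis}), any two weights satisfy
\begin{equation}
\sum_iu_iv_iT_i^2=(u\cdot v)\,\one .
\label{contr}
\end{equation}
The weights of $X$ and $Y$ have $|u|=|v|=1$ and $u\cdot v=\gamma_N\in[-1,1]$.

We say that $M$ is \emph{diffuse} if, as $N\to\infty$, its weight is a sum of two
weights,
\begin{equation}
u=u'+u'',\qquad |u'|_\infty\to0,\qquad |u''|\to0,
\label{diffuse}
\end{equation}
and similarly for $B$ and $v$. This holds if $G(l)/f\to0$ uniformly once we discard
some multiplets which together carry a vanishing fraction of $f$.

\subsection{A commutator and the recursion for correlators}

Let $\cP_n$ be the space of complex $N\times N$ matrices whose entries are
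polynomials of degree at most $n$ in the $\xi_i$, with inner product
$(F,H)=\frac1N\la\Tr F^\dagger H\ra$ and norm $\|F\|$. Gaussian integration by parts
shows that the adjoint of $\partial_i=\partial/\partial\xi_i$ is
$\partial_i^\dagger=\xi_i-\partial_i$. For any weight $u$ define
\[
a_u=\sum_iu_iT_i\,\partial_i,\qquad a_u^\dagger=\sum_iu_iT_i\,\partial_i^\dagger ,
\]
with $T_i$ multiplying from the left. These are mutually adjoint maps between
$\cP_{n+1}$ and $\cP_n$. Their sum is multiplication by $\sum_iu_i\xi_iT_i$, and
$a_u\one=0$.

The one estimate we need is that, for any two weights, in operator norm on $\cP_n$,
\begin{equation}
\big\|a_ua_v^\dagger-u\cdot v\big\|\;\le\;
n\,\min\big(\,|u|\,|v|,\ |u|_\infty|v|_\infty\big).
\label{key}
\end{equation}
To prove it, take unit vectors $F,H\in\cP_n$. The commutator
$[\partial_i,\partial_j^\dagger]=\delta_{ij}$ and (\ref{contr}) give
\begin{equation}
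\big(F,(a_ua_v^\dagger-u\cdot v)H\big)
=\sum_{i,j}\big(u_iT_i\,\partial_jF,\;v_jT_j\,\partial_iH\big)
=\sum_j\Big(v_j\partial_jF,\;\sum_iT_iT_j\,u_i\partial_iH\Big).
\label{comm}
\end{equation}
The self-adjoint operator
$\sum_i\partial_i^\dagger\partial_i=\sum_i(\xi_i\partial_i-\partial_i^2)$ is
triangular on monomials, with eigenvalues $0,\dots,n$ on $\cP_n$. Hence
$\sum_j\|\partial_jF\|^2\le n$, and likewise for $H$. The Schwarz inequality and
(\ref{contr}) now bound the middle expression in (\ref{comm}) by $n|u||v|$ in
modulus. Next, completeness gives, for any $Z_i\in\cP_n$,
\[
\sum_j\Big\|\sum_iT_iT_jZ_i\Big\|^2
=\sum_{i,i'}\Big(Z_i,\;\sum_jT_j\,T_iT_{i'}\,T_j\,Z_{i'}\Big)=\sum_i\|Z_i\|^2 .
\]
With $Z_i=u_i\partial_iH$, the Schwarz inequality bounds the last expression in
(\ref{comm}) by $n|u|_\infty|v|_\infty$. This proves (\ref{key}). In particular,
taking $v=u$,
\begin{equation}
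\|a_u\|=\|a_u^\dagger\|\le\sqrt{n+1}\;|u|\qquad
\text{as maps between $\cP_{n+1}$ and $\cP_n$.}
\label{bounded}
\end{equation}

Now let $u,v$ be the weights of $X,Y$. Suppose that $M$ and $B$ are diffuse and that
$\gamma_N\to\gamma$. The operator in (\ref{key}) is bilinear in the weights, so its
norm is at most $n\big(|u'|_\infty|v'|_\infty+|u'||v''|+|u''||v|\big)$, which tends
to zero. The same applies to the pairs $u,u$ and $v,v$. Thus, in operator norm on
$\cP_n$ for each fixed $n$,
\begin{equation}
a_ua_u^\dagger-1\to0,\qquad a_va_v^\dagger-1\to0,\qquad
a_ua_v^\dagger-\gamma\to0 .
\label{free}
\end{equation}

The Chebyshev polynomials of the second kind are defined by $U_{-1}=0$, $U_0=1$ and
$U_{n+1}(x)=2xU_n(x)-U_{n-1}(x)$. Put $F_n=U_n(X)$ and $H_n=U_n(Y)$. These lie in
$\cP_n$, and their norms are bounded independently of $N$ by (\ref{bounded}). Since
$2X$ acts as $a_u+a_u^\dagger$, we have $F_1=a_u^\dagger F_0$ and, for $n\ge1$,
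\begin{equation}
F_{n+1}-a_u^\dagger F_n
=a_u\big(F_n-a_u^\dagger F_{n-1}\big)+\big(a_ua_u^\dagger-1\big)F_{n-1}.
\label{rec}
\end{equation}
By (\ref{bounded}), (\ref{free}) and induction on $n$, the left side tends to zero
in norm. In the same way $H_{n+1}-a_v^\dagger H_n\to0$. Therefore
\[
(F_{m+1},H_{n+1})=(F_m,a_ua_v^\dagger H_n)+o(1)=\gamma\,(F_m,H_n)+o(1).
\]
For the initial values we have $(F_0,H_0)=1$ and
$(F_0,H_{n+1})=(a_v\one,H_n)+o(1)\to0$, and similarly $(F_{m+1},H_0)\to0$. It
follows that
\begin{equation}
\lim_{N\to\infty}\frac1N\big\la\Tr\,U_m(X)\,U_n(Y)\big\ra=\delta_{mn}\,\gamma^n .
\label{diag}
\end{equation}

\subsection{The joint distribution}

Since $U_n(\cos\varphi)=\sin\big((n+1)\varphi\big)/\sin\varphi$, the $U_n$ are
orthonormal with respect to $\rho$, and $|U_n|\le n+1$ on $[-1,1]$. For $|\gamma|<1$
the right side of (\ref{diag}) is therefore the integral of $U_m(x)U_n(y)$ against
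$\rho(x)\rho(y)\sum_r\gamma^rU_r(x)U_r(y)$. To sum the series, put $y=\cos\varphi$
and use $\sum_rz^rU_r(x)=(1-2xz+z^2)^{-1}$, which restates the recursion, at
$z=\gamma e^{i\varphi}$:
\begin{align*}
\sum_{r\ge0}\gamma^rU_r(x)U_r(y)
&=\frac1{\sin\varphi}\,\operatorname{Im}
\frac{1}{e^{-i\varphi}-2\gamma x+\gamma^2e^{i\varphi}}\\
&=\frac{1-\gamma^2}{\big[(1+\gamma^2)y-2\gamma x\big]^2+(1-\gamma^2)^2(1-y^2)} .
\end{align*}
This is visibly positive, and expanding the denominator gives (\ref{law}). For
$\gamma=\pm1$ the values (\ref{diag}) are reproduced by
$\rho_{\pm1}(x,y)=\rho(x)\,\delta(x\mp y)$, because $U_n(-x)=(-1)^nU_n(x)$. Every
monomial $x^my^b$ is a linear combination of products of Chebyshev polynomials, so we
have proved the following.

\medskip\noindent
\textbf{Theorem.} \emph{If $M$ and $B$ are diffuse and $\gamma_N\to\gamma$, then for
all $m,b\ge0$}
\begin{equation}
\lim_{N\to\infty}W_{m,b}=\int dx\,dy\;\rho_\gamma(x,y)\,x^my^b .
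\label{main}
\end{equation}

Both marginals of $\rho_\gamma$ equal $\rho$, which is determined by its moments. The
mean eigenvalue distributions of $M$ and $B$ are thus asymptotically semicircles of
radii $2\sqrt f$ and $2\sqrt g$.

The generating function of \cite{npt} can also be read off. For small
$t=2p/(1+p^2)$ we have $(1-tx)^{-1}=(1+p^2)\sum_np^nU_n(x)$. With $s=2q/(1+q^2)$ this
gives
\[
\sum_{m,b}t^ms^b\lim_{N\to\infty}W_{m,b}=\frac{(1+p^2)(1+q^2)}{1-\gamma pq}
=\frac{4}{\big(1+\sqrt{1-t^2}\big)\big(1+\sqrt{1-s^2}\big)-\gamma ts}\,.
\]

\subsection{Scaling and planar ensembles}

We now list the main situations to which the theorem applies. In the first two,
$k(l)=l(l+1)$.

\begin{enumerate}
\item \emph{Power laws with $\alpha>-2$.} Let $G$ be independent of $N$, with
$G(l)/l^\alpha\to c>0$. Then
\[
f\sim\frac{2c\,N^{\alpha+1}}{\alpha+2},\quad
h\sim\frac{2c\,N^{\alpha+3}}{\alpha+4},\quad
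g\sim\frac{2c\,N^{\alpha+5}}{\alpha+6},\quad
\gamma=\frac{\sqrt{(\alpha+2)(\alpha+6)}}{\alpha+4}.
\]
The multiplets with $l<N/\ln N$ carry a fraction $O\big((\ln N)^{-\alpha-2}\big)$ of
$f$, and on the others $G(l)/f=O\big((\ln N)^2/N\big)$. So $M$ is diffuse. So is $B$,
whose propagator $k^2G$ has exponent $\alpha+4$. Hence (\ref{main}) holds. As
$\alpha$ varies, $\gamma$ takes every value in $(0,1)$.

\item \emph{The Laplacian action with a growing mass.} Let
$G(l)=[\mu^2+l(l+1)]^{-1}$ with $\mu^2\ge cN$ for a fixed $c>0$. This includes the
scalings $\mu^2\propto N$ of \cite{stein} and $\mu^2\propto N^2$ of \cite{tekel}.
Since $G$ decreases and $k^2G$ increases with $l$,
\[
\frac{f}{\max G}\ge\sum_{l<N}\frac{c\,(2l+1)}{cN+l(l+1)}\sim c\ln N,\qquad
\frac{g}{\max k^2G}\ge\sum_{l<N}\frac{(2l+1)\,k(l)^2}{N\,k(N-1)^2}\sim\frac N3 .
\]
Both matrices are diffuse, and (\ref{main}) holds whenever $\gamma_N$ converges.

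\item \emph{Any ensemble for which planarity holds.} Assume only, as in \cite{npt},
that $\gamma_N\to\gamma$ and that crossing contractions contribute $o(1)$ to each
$W_{m,b}$. By (\ref{contr}), applied repeatedly to neighbouring factors, a planar
contraction with $r$ lines joining an $X$ to a $Y$ has the value
$2^{-m-b}\gamma_N^r$. Thus $W_{m,b}\to P_{m,b}(\gamma)$, where the planar sum
$P_{m,b}$ is a polynomial that does not depend on the ensemble.

We identify it by means of the ensembles of case 1. There, expand
\[
W_{m,b}=2^{-m-b}\big(\one,(a_u+a_u^\dagger)^m(a_v+a_v^\dagger)^b\,\one\big)
\]
into monomials and remove adjacent pairs $aa^\dagger$ using (\ref{bounded}) and
(\ref{free}). Read $a$ as an opening bracket and $a^\dagger$ as a closing one. The
monomials that disappear entirely are the balanced strings, one for each planar
contraction, and they leave its value. Every other monomial reduces to a nonempty
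normal-ordered one, whose expectation is zero. So $P_{m,b}(\gamma)$ equals the right
side of (\ref{main}) for $0<\gamma<1$. Both are polynomials in $\gamma$, so they
agree on $[-1,1]$, and (\ref{main}) follows.
\end{enumerate}

\section{The case $\alpha\le-2$}

Let $G$ be independent of $N$ with $G(l)/l^\alpha\to c>0$, and now let
$\alpha\le-2$. This includes the Laplacian action with a fixed mass, and the massless
action with the trace mode removed. We show that (\ref{main}) fails already for
$b=0$. Steinacker \cite{stein} had noted that, in the commutative scaling limit of
the fuzzy sphere, planar and nonplanar diagrams are of the same logarithmic order.
One matrix element gives a proof.

Let the index $1$ label the highest weight state of the representation of spin
$j=(N-1)/2$. By Schur's lemma $\la X^{2m}\ra$ is a multiple of the identity. Jensen's
inequality gives $(X^{2m})_{11}\ge(X_{11})^{2m}$, and $X_{11}$ is a real Gaussian
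variable. Hence
\begin{equation}
W_{2m,0}=\big\la(X^{2m})_{11}\big\ra\ge(2m-1)!!\;\big\la(X_{11})^2\big\ra^m .
\label{jensen}
\end{equation}
The Wigner--Eckart theorem and the standard value of the Clebsch--Gordan coefficient
\cite{edmonds} give
\[
\frac{N}{2l+1}\sum_{i:\;l_i=l}\big((T_i)_{11}\big)^2=\la j\,j;l\,0\,|\,j\,j\ra^2
=\prod_{r=1}^l\frac{N-r}{N+r}\ge1-\frac{l(l+1)}N .
\]
Keeping only the multiplets with $l\le N^{1/3}$, we find
\[
\big\la(X_{11})^2\big\ra\ge\frac{1-o(1)}4\;
\frac{\sum_{l\le N^{1/3}}(2l+1)G(l)}{\sum_{l<N}(2l+1)G(l)} .
\]
The ratio of sums tends to $1/3$ if $\alpha=-2$ and to $1$ if $\alpha<-2$. By
(\ref{jensen}),
\[
\liminf_{N\to\infty}W_{2m,0}\ge\frac{(2m-1)!!}{12^m},
\]
which exceeds $1$ for large $m$. No probability distribution on $[-1,1]^2$ has such
moments. So (\ref{main}) is false for these ensembles and, by case 3 of subsection
2.4, so is planarity.

Two assertions of \cite{npt} about this range, with $k(l)=l(l+1)$, do survive. First,
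$B$ is diffuse for $\alpha>-6$, so the theorem applied to the pair $B,B$ gives its
semicircle. Second, the correlators factorize for $-6\le\alpha\le-2$. In that range
$\gamma_N\to0$, as one sees by comparing $Nf$, $Nh$ and $Ng$ with the sums of
$l^{\alpha+1}$, $l^{\alpha+3}$ and $l^{\alpha+5}$. Replace $u_i$ by zero where
$u_i\le v_i$, and $v_i$ by zero elsewhere. Since $u_i,v_i\ge0$, each removed weight
has norm at most $\sqrt{\gamma_N}$, so by (\ref{bounded}) each correlator changes by
$O(\sqrt{\gamma_N})$. The two new matrices are independent, and the expectation
values of their powers are multiples of the identity. Therefore
$W_{m,b}-W_{m,0}W_{0,b}\to0$.

\section{Conclusions and discussion}

For diffuse ensembles with convergent correlation, the correlated Wigner distribution
comes from the relation $a_ua_v^\dagger\approx\gamma$. The matrix $U_n(X)$ is
asymptotically the state made by applying $a_u^\dagger$ to the identity $n$ times,
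and each application contributes a factor $\gamma$ to its overlap with $U_n(Y)$. The
geometry enters this argument only through the two identities (\ref{basis}).

Among $N$-independent power-law propagators, with $B$ the Laplacian of $M$, the
limit (\ref{main}) holds exactly when $\alpha>-2$. For the Laplacian action it fails
at fixed mass, and it is restored when $\mu^2$ grows at least linearly in $N$ and the
correlation converges. We have not determined the limiting distribution at
$\alpha=-2$, and we do not claim that diffuseness is necessary for general
$N$-dependent propagators.

\end{document}
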